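# Time and Ratio Optimality for Semi-Markov Control Processes with Two Clocks: the Correction Term in Wald's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal expected reward of a semi-Markov control process that is stopped after $n$ transitions or $t$ units of time, whichever comes first. The state and control spaces are Borel, and rewards and mean holding times may be unbounded. We assume a drift-minorization condition, standard compactness and continuity conditions, a positive optimal reward rate, and uniformly nondegenerate holding times with a weighted fourth moment bound. We prove three results: (i) uniformly in $n$ and $t$, and up to a bounded term, the optimal reward lies between two Gaussian smoothings of the ratio problem that differ only in their noise level; (ii) on every ray $t=bn$, this determines the exact order of the largest loss, relative to the ratio value, over horizons up to $n$; (iii) the loss is bounded if and only if the ratio value satisfies a second difference bound and an explicit integral test. No smoothness of the ratio value is assumed.

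## 1 Introduction

A semi-Markov control process carries two clocks, the number of transitions and the elapsed time. Stopping by the first leads to the *ratio* average criterion, and stopping by the second leads to the *time* average criterion. Luque-Vásquez and Vega-Amaya [16] compare these criteria through an extension of Wald's Lemma, which writes the accumulated cost as a steady-state term plus a correction. The present paper asks how large the correction is when both clocks are limited, as happens for a machine that is retired after a given number of jobs or a given number of hours. It is then no longer bounded in general. Under the assumptions of Section 4, we show that the solution of the ratio problem determines how large it becomes, and we characterize the cases in which it stays bounded.

For one clock, the relation between the criteria is studied in [11], [16], [18], [19] and [22]. Constraints on long-run averages are treated in [8]. With two hard limits we have a knapsack problem with a controlled Markov state; see [7] for a learning version and [13] for uncontrolled chains with several time coordinates. The sharp second order results known to us concern independent arrivals, that is, models with one state. They give a bounded loss for nondegenerate linear programs [10], a logarithmic loss under curvature conditions ([1], [2], [4], [9], [15], [21]), and polylogarithmic or polynomial bounds for several irregular classes ([3], [6], [12], [23]). Many of these works allow several resources, and many measure the loss against a hindsight benchmark. Each treats a class of models defined by regularity conditions. We consider only the two clocks above, but the concave ratio value is arbitrary and the condition we obtain is both necessary and sufficient. To our knowledge, Theorem 4.7 and Corollary 4.10 are new even for one state.

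As in [16], we obtain supermartingales from the optimality equation, one for each *price of time*. We then let the price move along the trajectory. To bound the reward from above, we repeatedly split the price in two, a device familiar from games with incomplete information (see [17]). To bound it from below, we recompute the price at each transition, as in the re-solving rules of [9] and [10], but from a smoothed problem. Both arguments rest on a monotonicity property of the heat flow, which is the one-dimensional Li–Yau inequality [14].

Sections 2 and 3 describe the model and the criteria. Section 4 contains the assumptions, the results and some examples, and Section 5 contains the proofs.

Throughout, measurable means Borel measurable, $\mu(u):=\int u\,d\mu$, $y^+:=\max\{y,0\}$, and $Z$ is a standard normal variable. We write $u\asymp v$ if $u/v$ stays between two positive constants.

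## 2 The model

The model $(\mathbf X,\mathbf A,\{A(x)\},Q,G,r)$ is that of [16], written in terms of rewards.

- The state space $\mathbf X$ and the control space $\mathbf A$ are Borel spaces.
- The sets $A(x)\subset\mathbf A$ of admissible controls are nonempty, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is a Borel set.
- Given $(x,a)\in\mathbb K$, the next state has law $Q(\cdot|x,a)$.
- Given also the next state $y$, the holding time has the distribution $G(\cdot|x,a,y)$ on $[0,\infty)$, which depends measurably on $(x,a,y)$. Its distribution given only $(x,a)$ is $F(\cdot|x,a)$, with mean $\tau(x,a)$.
- The measurable function $r(x,a)$ is the mean reward of a sojourn, that is, minus the mean cost of [16].

Let $x_k$ and $a_k$ be the state and the control after the $k$th transition, and let $\delta_{k+1}$ be the following holding time. Put $T_k:=\delta_1+\dots+\delta_k$, $T_0:=0$ and $N(t):=\sup\{k:T_k\le t\}$.

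A policy $\pi\in\Pi$ selects $a_k$, possibly at random, from the history $(x_0,a_0,\delta_1,\dots,\delta_k,x_k)$. This history generates the $\sigma$-algebra $\mathcal F_k$. Expectation under $\pi$ with $x_0=x$ is denoted by $E_x^\pi$. The class of deterministic stationary policies is $\mathbb F$, and $u_f(x):=u(x,f(x))$ for $f\in\mathbb F$. We also write $Qu(x,a):=\int u(y)Q(dy|x,a)$.

## 3 Expected reward criteria

For $n\ge1$ and $t\ge0$, the *expected reward with two clocks* and its optimal value are

$$J_{n,t}(\pi,x):=E_x^\pi\sum_{k=0}^{n-1}r(x_k,a_k)\mathbf I_{[T_k\le t]},\qquad V(n,t,x):=\sup_{\pi\in\Pi}J_{n,t}(\pi,x). \tag{1}$$

As in [16], a sojourn is credited in full when it begins.

Up to sign, the two finite horizon functionals of [16] are the extreme cases of (1). For $t=\infty$ we get the reward up to the $n$th transition, whose quotient by $E_x^\pi T_n$ defines the ratio criterion. For $n=\infty$ we get the reward up to time $t$, whose quotient by $t$ defines the time criterion. When $n$ and $t$ are comparable, the controller must balance reward per transition against reward per unit of time.

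## 4 Assumptions and Main Results

The first assumption is a fourth moment version of the growth condition in [16].

**Assumption 4.1.** There are a measurable function $W\ge1$ and a constant $K_0$ such that, with $U:=W^{1/4}$,

$$|r(x,a)|\le K_0U(x),\qquad \int s^4F(ds|x,a)\le K_0W(x)\qquad\forall(x,a)\in\mathbb K.$$

The next three assumptions are taken from [16].

**Assumption 4.2.** There are a probability measure $\nu$ with $\nu(W)<\infty$, a measurable function $\phi\ge0$ on $\mathbb K$ and a constant $\beta\in(0,1)$ such that $\widehat Q(\cdot|x,a):=Q(\cdot|x,a)-\phi(x,a)\nu(\cdot)$ is a nonnegative kernel and $\widehat QW(x,a)\le\beta W(x)$ on $\mathbb K$.

**Assumption 4.3.** There is $\varepsilon>0$ such that $F(\varepsilon|x,a)\le1-\varepsilon$ on $\mathbb K$.

**Assumption 4.4.** For each $x$, the set $A(x)$ is compact and $r(x,\cdot)$ is upper semicontinuous. The functions $\tau(x,\cdot)$, $\phi(x,\cdot)$ and $Qu(x,\cdot)$, for $u$ bounded and measurable, are continuous.

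Each $f\in\mathbb F$ then has a unique invariant probability measure $\mu_f$, and $\sup_f\mu_f(W)<\infty$ (see the proof of Lemma 4.5). Define

$$\Lambda(\theta):=\sup_{f\in\mathbb F}\mu_f(r_f-\theta\tau_f),\qquad \rho^*:=\sup_{f\in\mathbb F}\frac{\mu_f(r_f)}{\mu_f(\tau_f)},\qquad \bar\tau:=\sup_{f\in\mathbb F}\mu_f(\tau_f). \tag{2}$$

Thus $\Lambda(\theta)$ is the best reward per transition when time has price $\theta$, and $\rho^*$ is the optimal value of the ratio criterion. Since $\tau\ge\varepsilon^2$, the function $\Lambda$ is convex with slopes in $[-\bar\tau,-\varepsilon^2]$, and $\rho^*$ is its only zero.

**Lemma 4.5.** Suppose that Assumptions 4.1–4.4 hold. There are functions $h_\theta(x)$ and $f_\theta(x)\in A(x)$, jointly measurable in $(\theta,x)\in\mathbb R\times\mathbf X$, such that

$$\Lambda(\theta)+h_\theta(x)=\max_{a\in A(x)}\,[r(x,a)-\theta\tau(x,a)+Qh_\theta(x,a)] \tag{3}$$

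and $f_\theta(x)$ attains the maximum. Moreover, for some constant $C$,

$$|h_0|\le CU,\qquad |h_\theta-h_{\theta'}|\le C|\theta-\theta'|U. \tag{4}$$

The last assumption says that the system is worth operating and that its holding times are random.

**Assumption 4.6.** (a) $\rho^*>0$.

(b) If $v(x,a,y)$ is the variance of $G(\cdot|x,a,y)$, then $\inf_{\mathbb K}\int v(x,a,y)Q(dy|x,a)>0$.

The simpler case $\rho^*\le0$ is discussed in Remark 5.6. Put $I:=[0,\rho^*]$ and define the *ratio value with two clocks* by

$$R(b):=\min_{\theta\in I}\,[\Lambda(\theta)+\theta b],\qquad b\in\mathbb R. \tag{5}$$

This function is concave. It equals $\rho^*b$ for $b\le\varepsilon^2$ and $\Lambda(0)$ for $b\ge\bar\tau$.

To explain the name, let $\mathcal K$ be the closed convex hull of the points $(\mu_f(r_f),\mu_f(\tau_f))$. Then

$$R(b)=\max_{(u,w)\in\mathcal K}\frac{u}{\max\{1,w/b\}},\qquad b>0. \tag{6}$$

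Indeed, $u\le\Lambda(\theta)+\theta w$ and $\Lambda\ge0$ on $I$, which gives "$\ge$". The minimax theorem gives $R(b)=\max_{\mathcal K}[u-\rho^*(w-b)^+]$, and "$\le$" follows from $u\le\rho^*w$.

Now smooth $R$ by setting, for $s>0$ and $\theta\in I$,

$$R_s(b):=ER(b+sZ),\qquad \Lambda_s(\theta):=\sup_{b\in\mathbb R}\,[R_s(b)-\theta b]. \tag{7}$$

For $\sigma>0$, consider the deterministic concave program

$$S_\sigma(n,t):=\sup\Big\{\sum_{m=1}^nR_{\sigma/\sqrt m}(b_m):\ b_m\in\mathbb R,\ \sum_{m=1}^nb_m=t\Big\}. \tag{8}$$

Here $b_m$ can be read as the time allotted to the $m$th sojourn from the end. Without smoothing, the value of (8) is $nR(t/n)$, and it is nonincreasing in $\sigma$.

**Theorem 4.7.** Suppose that Assumptions 4.1–4.4 and 4.6 hold. There are constants $0<\sigma_1\le1\le\sigma_2$ and $C$ such that

$$S_{\sigma_2}(n,t)-CW(x)\ \le\ V(n,t,x)\ \le\ S_{\sigma_1}(n,t)+CW(x) \tag{9}$$

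for all $n\ge1$, $t\ge0$ and $x\in\mathbf X$.

**Remark 4.8.** (a) The lower bound does not use Assumption 4.6(b), and it is achieved by an explicit policy. For a large fixed $\sigma$, let $s_i:=\sigma/\sqrt i$. With $m$ transitions and $y$ units of time left, choose the price $\theta\in I$ that minimizes

$$\theta y+\frac12\sum_{i=1}^m\big[\Lambda_{s_i/2}(\theta)+\Lambda_{2s_i}(\theta)\big], \tag{10}$$

and apply the control $f_\theta(x)$ in the current state $x$.

(b) If $t\le\varepsilon^2n/2$ or $t\ge(\bar\tau+1)n$, then $R$ is affine on a neighborhood of $t/n$ of fixed radius. Hence $R(t/n)-R_s(t/n)\le Cs^4$. Taking $b_m=t/n$ in (8), we find that $V$ differs from $\rho^*t$, respectively $n\Lambda(0)$, by at most $CW(x)$. So (9) contains a Wald-type formula with bounded correction for each single clock.

We next describe the correction along a ray $t=bn$. Fix $b>0$ and a minimizer $\theta_b$ in (5), and put

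$$D_n:=nR(b)-V(n,bn,x),\qquad L(y):=R(b)+\theta_by-R(b+y).$$

The function $L$ is convex and nonnegative, with $L(0)=0$. Define

$$\omega(s):=L(s)+L(-s),\qquad \gamma(s):=\inf_{z\in\mathbb R}EL(z+sZ),\qquad \Gamma_n:=\sum_{m=1}^n\gamma(m^{-1/2}). \tag{11}$$

Thus $\omega$ is the symmetric second difference of $-R$ at $b$. The quantity $\gamma(s)$ is the loss caused by noise of size $s$ when the best safety margin $z$ is used.

**Theorem 4.9.** Suppose that Assumptions 4.1–4.4 and 4.6 hold. There are constants $c,C>0$, independent of $b$, $n$ and $x$, such that

$$c\big[n\omega(n^{-1/2})+\Gamma_n\big]-CW(x)\ \le\ D_n\ \le\ C\Big[\max_{m\le n}m\omega(m^{-1/2})+\Gamma_n+W(x)\Big]. \tag{12}$$

Hence, for each $x$,

$$1+\max_{m\le n}|D_m|\ \asymp\ 1+\max_{m\le n}m\omega(m^{-1/2})+\Gamma_n.$$

If $\omega(s)=O(s^2)$ as $s\to0$, then $1+|D_n|\asymp1+\Gamma_n$, with constants that may depend on $b$ and $x$.

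**Corollary 4.10.** Under the same assumptions, $\{D_n\}$ is bounded if and only if

$$\omega(s)=O(s^2)\ \text{ as }s\to0\qquad\text{and}\qquad\int_0^1\frac{\gamma(s)}{s^3}\,ds<\infty. \tag{13}$$

The quantities in (11) and (13) depend only on $Q$, $r$ and $\tau$, which are the data of the ratio criterion. Within our assumptions, no other feature of the holding time distributions affects the order of $1+\max_{m\le n}|D_m|$.

**Example 4.11.** Take one state, $\mathbf A=[1,3]$, and exponential holding times with mean $a$. Let $r(a)=2+a/2-L_0(a-2)$, where $L_0\ge0$ is convex, vanishes at $0$ and has Lipschitz constant at most $1/2$. All the assumptions hold. The slopes of $r$ lie in $[0,1]\subset I$, so $R=r$ on $[1,3]$. For $b=2$ and $\theta_b=1/2$ we thus have $L=L_0$ on $[-1,1]$. Directly from (11),

$$P(Z\ge1)\min\{L(s),L(-s)\}\le\gamma(s)\le EL(sZ). \tag{14}$$

In the cases below, $L$ is specified near $0$ and $n$ is large.

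(a) Let $L(y)\asymp|y|^\alpha$. Then $D_n\asymp n^{1-\alpha/2}$ if $1\le\alpha<2$, $D_n\asymp\log n$ if $\alpha=2$, and $D_n$ is bounded if $\alpha>2$.

(b) Let $L(y)=(y^+)^2$. A fixed small $z<0$ gives $\gamma(s)=O(s^4)$, so $D_n$ is bounded. Here $\omega(s)\asymp s^2$, as in the logarithmic case of (a). Thus second differences alone do not decide the question.

(c) For $y>0$ let $L(y)=y^2$ and $L(-y)=y^2\lambda(y)$, where

$$\lambda(y)=\frac1{\log(1/y)\,(\log\log(1/y))^{\alpha}},\qquad\alpha>0.$$

We check in Section 5 that $\gamma(s)\asymp s^2\lambda(s)\log(1/\lambda(s))$. Hence $D_n\asymp(\log\log n)^{2-\alpha}$ if $\alpha<2$, $D_n\asymp\log\log\log n$ if $\alpha=2$, and $D_n$ is bounded if $\alpha>2$. The range $1<\alpha\le2$ shows that $\gamma(s)$ cannot be replaced by $\min\{L(s),L(-s)\}$ in (13).

If the holding time in this example were exactly $a$, the control $a=2$ would give $D_n\le0$ for every $L_0$. So Assumption 4.6(b) cannot simply be dropped.

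## 5 Proofs

Assumptions 4.1–4.4 are in force throughout. Assumption 4.6 is also in force from Lemma 5.3 on, except in Remark 5.6. Constants $c,C>0$ depend only on the model and may change from line to line.

We write $E$ for $E_x^\pi$, $E_k$ for conditional expectation given $\mathcal F_k$, and $r_k$ for $r(x_k,a_k)$. An estimate valid for all policies and initial states also applies conditionally to the continuation of a policy. Since $\phi\le1$, we have $QW\le\beta W+\nu(W)$. Hence, with $K:=\nu(W)/(1-\beta)$,

$$EW(x_k)\le\beta^kW(x)+K,\qquad E_k\big[\delta_{k+1}+U(x_{k+1})\big]^4\le CW(x_k). \tag{15}$$

**Proof of Lemma 4.5.** We follow the fixed point method of [20]. We use the selection theorem [5, Corollary 1]: a measurable function on a Borel set with nonempty compact sections, upper semicontinuous on each section, has a measurable maximizer.

For $f\in\mathbb F$ let $\bar\mu_f:=\sum_{k\ge0}\nu\widehat Q_f^k$. Then $1\le\bar\mu_f(\mathbf X)\le\bar\mu_f(W)\le K$. Also $\bar\mu_f(\phi_f)=\bar\mu_f(1-\widehat Q_f1)=1$, so $\bar\mu_f$ is invariant. Any invariant probability $\mu$ satisfies $\mu=\mu\widehat Q_f+\mu(\phi_f)\nu$, and iteration shows that it is proportional to $\bar\mu_f$. Thus $\mu_f=\bar\mu_f/\bar\mu_f(\mathbf X)$.

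Consider the measurable functions $u$ with finite norm $\sup|u|/U$. For such $u$, the function $Qu(x,\cdot)$ is continuous, by truncation and the boundedness of $QW(x,\cdot)$. Jensen's inequality gives $\widehat QU\le\beta^{1/4}U$. Therefore

$$u\longmapsto\max_{a\in A(\cdot)}\,[r-\theta\tau-\Lambda(\theta)+\widehat Qu]$$

is a contraction of modulus $\beta^{1/4}$. Its fixed point $h_\theta$ satisfies (4), because $\tau\le CU$ and $\Lambda$ is Lipschitz.

Iterating the fixed point equation gives

$$\nu(h_\theta)=\max_f\bar\mu_f\big(r_f-\theta\tau_f-\Lambda(\theta)\big)=0.$$

Hence $\widehat Qh_\theta=Qh_\theta$, which proves (3). By (4), $h_\theta(x)$ is jointly measurable, and the selection theorem provides $f_\theta(x)$.■

For each $\theta$, define

$$Y_k^\theta:=\sum_{i<k}r_i-\theta T_k-k\Lambda(\theta)+h_\theta(x_k),$$

$$M_k^\theta:=\sum_{i<k}\big[h_\theta(x_{i+1})-Qh_\theta(x_i,a_i)-\theta(\delta_{i+1}-\tau(x_i,a_i))\big].$$

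Under every policy, $M^\theta$ is a martingale. By (3), $Y^\theta$ is a supermartingale and

$$Y_k^\theta\le h_\theta(x)+M_k^\theta. \tag{16}$$

The increment of $Y^\theta$ has conditional mean zero whenever $a_k=f_\theta(x_k)$.

The sojourn that covers time $t$ is size-biased, and this also affects the state that follows it (compare the corrigendum to [11]). We therefore give a separate proof of the following counterpart of [16, Lemma 5.2].

**Lemma 5.1.** For all $\pi$, $x$ and $t\ge0$,

$$E\big[\delta_{N(t)+1}+U(x_{N(t)+1})\big]\le CW(x).$$

**Proof of Lemma 5.1.** By Assumption 4.3, the expected number of epochs $T_k$ in an interval of length $\varepsilon$ is at most $1/\varepsilon$. In particular, $N(t)<\infty$ almost surely.

Let $\eta_0:=0$, and let $\eta_1<\eta_2<\cdots$ be the indices $k\ge1$ with $W(x_k)\le2K$. Where $W>2K$, we have $QW\le\beta_1W$ with $\beta_1:=(1+\beta)/2$. Hence

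$$E[W(x_k);\eta_1>k]\le C\beta_1^kW(x),$$

and all the $\eta_i$ are finite almost surely. Put

$$\Xi_i:=\sum_{\eta_i<k\le\eta_{i+1}}[\delta_k+U(x_k)].$$

Minkowski's inequality and (15) give $E\Xi_0^4\le CW(x)$, and $E[\Xi_i^4|\mathcal F_{\eta_i}]\le C$ for $i\ge1$.

If $\eta_i<N(t)+1\le\eta_{i+1}$, then $0\le t-T_{\eta_i}<\Xi_i$. So the expectation in the lemma is at most

$$E\Xi_0+\sum_{i\ge1}E[\Xi_i;\,0\le t-T_{\eta_i}<\Xi_i]\le CW(x)+CE\sum_{k\le N(t)}(1+t-T_k)^{-3}.$$

The last term is bounded uniformly in $t$, by the first sentence of the proof.■

We now replace the deadline by a terminal charge. Let

$$\widetilde J_{n,t}(\pi,x):=E\Big[\sum_{k<n}r_k-\rho^*(T_n-t)^+\Big],\qquad \widetilde V(n,t,x):=\sup_\pi\widetilde J_{n,t}(\pi,x).$$

**Lemma 5.2.** For all $n\ge1$, $t\ge0$, $\pi$ and $x$,

$$\widetilde J_{n,t}(\pi,x)\le J_{n,t}(\pi,x)+CW(x),\qquad |V(n,t,x)-\widetilde V(n,t,x)|\le CW(x).$$

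**Proof of Lemma 5.2.** The variable $N:=\min\{n,N(t)+1\}$ is a bounded stopping time, and $(T_n-t)^+=(T_N-t)^++T_n-T_N$. Since $\Lambda(\rho^*)=0$,

$$\widetilde J_{n,t}-J_{n,t}=E\big[Y_n^{\rho^*}-Y_N^{\rho^*}\big]+E\big[h_{\rho^*}(x_N)-h_{\rho^*}(x_n)-\rho^*(T_N-t)^+\big].$$

We have $(T_N-t)^+\le\delta_N$. By (15) and Lemma 5.1, the second expectation is at most $CW(x)$ in absolute value. The first is nonpositive by the Optional Stopping Theorem. It vanishes if the policy is switched to $f_{\rho^*}$ from index $N$ on, and this switch does not change $J_{n,t}$.■

We turn to the smoothed functions. The measure $\kappa:=-R''$ is carried by $[0,\bar\tau]$ and has mass $\rho^*$. Thus

$$w(s,b):=-R_s''(b)=\frac1{s\sqrt{2\pi}}\int e^{-(b-y)^2/(2s^2)}\kappa(dy)>0,$$

and $R_s'$ is a decreasing bijection from $\mathbb R$ onto $(0,\rho^*)$. Denote its inverse by $b(s,\cdot)$, and define

$$p(s,\theta):=s\,w(s,b(s,\theta)),\qquad p(s,0):=p(s,\rho^*):=0.$$

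Then $p(s,\cdot)$ is continuous on $I$, and $p\le\rho^*$.

**Lemma 5.3.** For $s>0$ and $0<\theta<\rho^*$:

(a) $\Lambda_s'=-b(s,\cdot)$, $\ \Lambda_s''=s/p$ and $\partial_s\Lambda_s=-p$;

(b) $(\partial_\theta p)^2\le2\log(\rho^*/p)$ and $0\le s\,\partial_s\log p\le2\log(\rho^*/p)$;

(c) $0\le\Lambda-\Lambda_s\le s\,p(s,\cdot)\le\Lambda-\Lambda_{2s}$, and this holds on all of $I$;

(d) $\Lambda_s'(\theta)(\theta'-\theta)\le(\bar\tau+1)|\theta'-\theta|+Cs^4$ for all $\theta'\in I$.

**Proof of Lemma 5.3.** The supremum in (7) is attained at $b=b(s,\theta)$. Part (a) follows by differentiation, using $\partial_sR_s=sR_s''$. Differentiating the identity $R_s'(b)=\theta$ also gives

$$\partial_\theta b=-1/w,\qquad \partial_sb=-s\,w_b/w.$$

Put $z:=(b-y)/s$. Let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to $e^{-z^2/2}\kappa(dy)$. Then

$$s(\log w)_b=-\langle z\rangle,\qquad s^2(\log w)_{bb}=\langle z^2\rangle-\langle z\rangle^2-1.$$

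Since $w_s=sw_{bb}$, the chain rule yields

$$\partial_\theta p=\langle z\rangle,\qquad s\,\partial_s\log p=1+s^2(\log w)_{bb}=\langle z^2\rangle-\langle z\rangle^2\ge0.$$

The last inequality is the Li–Yau inequality. By Jensen's inequality,

$$\tfrac12\langle z^2\rangle\le\log\langle e^{z^2/2}\rangle=\log\frac{\rho^*}{\sqrt{2\pi}\,p},$$

which proves (b).

By convex duality, $\Lambda(\theta)=\sup_b[R(b)-\theta b]$ on $I$. Since $0\le R-R_s\le\rho^*s$, we have $\Lambda_s\to\Lambda$ as $s\to0$. Hence $\Lambda-\Lambda_s=\int_0^sp(u,\cdot)\,du$. Part (c) follows because $p$ is nondecreasing in $s$, and it extends to the endpoints by continuity.

Part (d) is immediate if $|b|\le\bar\tau+1$. If $b>\bar\tau+1$, its left side is at most

$$b\theta\le b\rho^*P(b+sZ\le\bar\tau)\le3b\rho^*s^4(b-\bar\tau)^{-4}\le Cs^4.$$

If $b<-\bar\tau-1$, it is at most $|b|(\rho^*-\theta)\le|b|\rho^*P(b+sZ\ge0)\le Cs^4$.■

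Given $\sigma>0$, write $s_m:=\sigma/\sqrt m$. Then

$$S_\sigma(n,t)=\min_{\theta\in I}\Big[\theta t+\sum_{m=1}^n\Lambda_{s_m}(\theta)\Big]. \tag{17}$$

Indeed, "$\le$" follows from (7), and equality holds at the $\theta$ for which $\sum_mb(s_m,\theta)=t$.

Put $q_m(\theta):=\max\{p(s_m,\theta),1/m\}$. The *$m$-window* of $\theta\in I$ is the interval $\{\vartheta:|\vartheta-\theta|\le m^{-1/7}q_m(\theta)\}$.

**Lemma 5.4.** Fix $\sigma>0$ and an integer $\ell\ge1$. As $m\to\infty$, we have $q_i(\vartheta)/q_m(\theta)\to1$ uniformly over $m-\ell\le i\le m$, over $\theta\in I$, and over $\vartheta\in I$ in the $m$-window of $\theta$. If $m$ is large and $q_m(\theta)\ge2/m$, the window lies in $(0,\rho^*)$.

**Proof of Lemma 5.4.** Let $m$ be large. By Lemma 5.3(b), $q_m$ is Lipschitz on $I$ with constant $\sqrt{2\log(\rho^*m)}$. The same result shows that $\log\max\{p(s,\vartheta),1/m\}$ is a nondecreasing function of $\log s$ with Lipschitz constant $2\log(\rho^*m)$. Hence

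$$q_m\le q_i\le(m/i)^{1+\log(\rho^*m)}q_m.$$

These two facts give the first assertion. The second follows from the first, because $q_m=1/m$ at the endpoints of $I$.■

The next lemma measures the effect of choosing between two prices after a block of transitions has been observed. It is the only place where Assumption 4.6(b) is used.

**Lemma 5.5.** There are constants $c_0,C_0>0$ with the following property. For all $\pi$, $x$, $\ell\ge1$ and $\alpha_\pm\in\mathbb R$, and all $\theta$ and $v>0$ with $\theta\pm v\in I$,

$$E\min_\pm\big[Y_\ell^{\theta\pm v}+\alpha_\pm\big]\le\frac{\alpha_++\alpha_-}2+h_\theta(x)-c_0v\sqrt\ell+\frac{C_0vW(x)}{\sqrt\ell}.$$

**Proof of Lemma 5.5.** Let $M:=(M_\ell^{\theta-v}-M_\ell^{\theta+v})/(2v)$. By (4), it is the sum of the conditionally centered variables $\delta_{k+1}+g(x_{k+1})$, $k<\ell$, for a function $g$ with $|g|\le CU$.

Conditioning on $x_{k+1}$ and using Assumption 4.6(b), we get $EM^2\ge c\ell$. Burkholder's inequality and (15) give $EM^4\le C\ell(\ell+W(x))$. If $W(x)\le\ell$, Hölder's inequality therefore gives

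$$E|M|\ge(EM^2)^{3/2}(EM^4)^{-1/2}\ge c_1\sqrt\ell.$$

So $E|M|\ge c_1(\sqrt\ell-W(x)/\sqrt\ell)$ for every $x$. Since $EM=0$, we also have $E|u+M|\ge\frac12E|M|$ for every real $u$.

Now use (16), (4) and the identity $\min\{u,u'\}=\frac12(u+u')-\frac12|u-u'|$. The left side of the asserted inequality is at most

$$\tfrac12(\alpha_++\alpha_-)+h_\theta(x)+CvU(x)-\tfrac12vE|M|.$$

Finally, $CU\le C\sqrt W\le\frac14c_1\sqrt\ell+C'W/\sqrt\ell$. This gives the result with $c_0=c_1/4$.■

**Proof of Theorem 4.7.** By Lemma 5.2, it suffices to prove (9) for $\widetilde V$. Note that $-\rho^*(T_n-t)^+=\min_{\theta\in I}\theta(t-T_n)$.

*The upper bound.* Let $\sigma:=\min\{1,c_0/12\}$ and $H_m:=\sum_{i\le m}\Lambda_{s_i}$. Fix $\ell$ so large that $\beta^\ell\le1/4$ and $32C_0K\le5c_0\ell$. Then fix $n_0>\ell$ large enough for the uses of Lemma 5.4 below.

Let $\pi$ be any policy. Put $n_j:=n-j\ell$ and $W_j:=W(x_{j\ell})$, and let $j_0$ be the first $j$ with $n_j<n_0$. For $j\le j_0$, define

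$$\Psi_j(\theta):=\sum_{k<j\ell}r_k+\theta(t-T_{j\ell})+H_{n_j}(\theta)+h_\theta(x_{j\ell}).$$

Starting from any $\theta_0\in I$, we construct $\mathcal F_{j\ell}$-measurable prices $\theta_j$. For $j<j_0$, write $m=n_j$ and $q=q_m(\theta_j)$, and set

$$e_j:=\ell s_mq,\qquad v_j:=\frac{8e_j}{c_0\sqrt\ell}.$$

The points $\theta_j\pm v_j$ lie in the $m$-window of $\theta_j$. If $q\ge2/m$, they lie in $I$, and we let $\theta_{j+1}$ be the one at which $\Psi_{j+1}$ is smaller, taking the upper one in a tie. If $q<2/m$, we let $\theta_{j+1}:=\theta_j$.

By Lemmas 5.3(c) and 5.4, for $\vartheta\in I$ in the window,

$$H_{m-\ell}(\vartheta)+\ell\Lambda(\vartheta)\le H_m(\vartheta)+\sum_{i=m-\ell+1}^ms_iq_i(\vartheta)\le H_m(\vartheta)+2e_j. \tag{18}$$

Suppose first that $q\ge2/m$. On the window we have $q_m(\vartheta)>q/2\ge1/m$, so $p(s_m,\vartheta)>q/2$. Since $p$ is nondecreasing in $s$,

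$$H_m''(\vartheta)=\sum_{i\le m}\frac{s_i}{p(s_i,\vartheta)}\le\frac{4\sigma\sqrt m}{q}.$$

Consequently,

$$\frac{H_m(\theta_j+v_j)+H_m(\theta_j-v_j)}2-H_m(\theta_j)\le\frac{2\sigma\sqrt m\,v_j^2}{q}=\frac{128\sigma^2}{c_0^2}e_j\le e_j. \tag{19}$$

Apply Lemma 5.5 conditionally on $\mathcal F_{j\ell}$. For $\alpha_\pm$ take the values of $\vartheta(t-T_{j\ell})+H_{m-\ell}(\vartheta)+\ell\Lambda(\vartheta)$ at $\vartheta=\theta_j\pm v_j$. With (18) and (19), this yields

$$E_{j\ell}\Psi_{j+1}(\theta_{j+1})\le\Psi_j(\theta_j)-5e_j+\frac{8C_0}{c_0\ell}e_jW_j+14\ell\sigma m^{-3/2}, \tag{20}$$

even without the last term.

If instead $q<2/m$, the supermartingale property and (18) bound the left side of (20) by $\Psi_j(\theta_j)+2e_j$. In this case $e_j\le2\ell\sigma m^{-3/2}$, so (20) holds again.

Lemma 5.4 gives $e_{j+1}\le2e_j$, and (15) gives $E_{j\ell}W_{j+1}\le\frac14W_j+K$. Thus $Ee_{j+1}W_{j+1}\le\frac12Ee_jW_j+2KEe_j$. Summing over $j$,

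$$\sum_{j<j_0}Ee_jW_j\le CW(x)+4K\sum_{j<j_0}Ee_j.$$

By the choice of $\ell$, summation of (20) now gives $E\Psi_{j_0}(\theta_{j_0})\le\Psi_0(\theta_0)+CW(x)$.

Fewer than $n_0$ transitions remain after index $j_0\ell$, and

$$-\rho^*(T_n-t)^+\le\theta_{j_0}(t-T_n)\le\theta_{j_0}(t-T_{j_0\ell}).$$

Hence, by (15),

$$\widetilde J_{n,t}(\pi,x)\le E\Psi_{j_0}(\theta_{j_0})+CW(x)\le\theta_0t+H_n(\theta_0)+CW(x).$$

Minimize over $\theta_0$ and use (17). This proves the upper bound with $\sigma_1=\sigma$.

*The lower bound.* Now let $\sigma\ge1$, to be chosen below. Constants $C_\sigma$ and the threshold $n_0\ge2$ may depend on $\sigma$, but the other constants do not. Put

$$\bar\Lambda_m:=\tfrac12\big(\Lambda_{s_m/2}+\Lambda_{2s_m}\big),\qquad \bar H_m:=\sum_{i\le m}\bar\Lambda_i.$$

For $m\ge2$, we have on $(0,\rho^*)$

$$\Lambda-\bar\Lambda_m\ge\frac{s_m}2\Big(q_m-\frac1m\Big),\qquad \bar H_{m-1}''\ge\frac{\sigma\sqrt m}{8q_m}. \tag{21}$$

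The first inequality follows from Lemma 5.3(c). For the second, there are at least $m/2$ indices $i$ with $m/4\le i<m$. Each has $s_i/2\le s_m\le s_i$, so it contributes at least $s_i/(4p(s_i/2,\cdot))\ge s_m/(4q_m)$.

Use the policy of Remark 4.8(a). That is, let $\theta_k$ minimize $\theta(t-T_k)+\bar H_{n-k}(\theta)$ over $I$, and let $a_k=f_{\theta_k}(x_k)$. By Lemma 5.3(a), the minimizer is unique, interior, and continuous in $T_k$. Define

$$\Psi_k:=\sum_{i<k}r_i+\theta_k(t-T_k)+\bar H_{n-k}(\theta_k)+h_{\theta_k}(x_k),\qquad e_k:=\frac{q_{n-k}(\theta_k)}{\sqrt{n-k}}.$$

Fix $k$ with $m:=n-k\ge n_0$. Abbreviate

$$\theta=\theta_k,\quad\theta'=\theta_{k+1},\quad\Delta=|\theta'-\theta|,\quad\delta=\delta_{k+1},\quad\zeta=\bar\tau+1+\delta+U(x_{k+1}).$$

The convex function $g(\vartheta):=\vartheta(t-T_{k+1})+\bar H_{m-1}(\vartheta)$ satisfies $g'(\theta')=0$ and $g'(\theta)=-\bar\Lambda_m'(\theta)-\delta$. Moreover,

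$$\begin{aligned}\Psi_{k+1}-\Psi_k={}&\big[r_k-\theta\delta+h_\theta(x_{k+1})-h_\theta(x_k)-\bar\Lambda_m(\theta)\big]\\&-\big[g(\theta)-g(\theta')\big]+\big[h_{\theta'}(x_{k+1})-h_\theta(x_{k+1})\big].\end{aligned} \tag{22}$$

By (3), the first bracket has conditional mean $\Lambda(\theta)-\bar\Lambda_m(\theta)$. For the second, convexity and Lemma 5.3(d) give

$$g(\theta)-g(\theta')\le|g'(\theta)|\Delta=\big(\bar\Lambda_m'(\theta)+\delta\big)(\theta'-\theta)\le(\zeta-1)\Delta+C_\sigma m^{-2}. \tag{23}$$

We claim that, for $n_0$ large,

$$\Delta\le\frac{C\zeta}{\sqrt m}\ \text{ always},\qquad \Delta\le\frac{16\zeta e_k}{\sigma}\ \text{ if }\zeta\le m^{1/3}, \tag{24}$$

and that in the second case $\theta'$ lies in the $m$-window of $\theta$.

This is clear if $\Delta\le C_\sigma m^{-2}$, with the constant of (23), because $q_m\ge1/m$. Otherwise (23) gives $|g'(\theta)|\le\zeta$, and then (21) gives

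$$\Big|\int_\theta^{\theta'}\frac{d\vartheta}{q_m(\vartheta)}\Big|\le\frac{8\zeta}{\sigma\sqrt m}.$$

Since $q_m\le C$, the first bound in (24) follows. On the window we have $q_m\le2q_m(\theta)$, so the integral would be at least $m^{-1/7}/2$ in absolute value if $\theta'$ lay outside the window. For $\zeta\le m^{1/3}$ it is at most $8m^{-1/6}$, which is smaller when $m$ is large. So $\theta'$ lies in the window, and the second bound follows.

By (4), (23) and (24), the last two brackets in (22) together contribute at least

$$-C\zeta\Delta-C_\sigma m^{-2}\ge-\frac C\sigma e_k\zeta^2-C_\sigma m^{-7/6}\zeta^4.$$

Here we used $\zeta^2\le m^{-2/3}\zeta^4$ when $\zeta>m^{1/3}$. Taking conditional expectations, and using (15) and (21), we obtain

$$E_k\Psi_{k+1}-\Psi_k\ge\frac\sigma2e_k-\frac{C_1}\sigma e_kU^2(x_k)-C_\sigma m^{-7/6}W(x_k). \tag{25}$$

It remains to remove the weight $U^2$. Jensen's inequality gives $QU^2\le\beta^{1/2}U^2+\nu(W)^{1/2}$. If $\zeta\le m^{1/3}$, Lemma 5.4 gives $e_{k+1}\le\beta^{-1/4}e_k$. Otherwise, $e_{k+1}U^2(x_{k+1})\le Cm^{-7/6}\zeta^4$. Therefore

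$$Ee_{k+1}U^2(x_{k+1})\le\beta^{1/4}Ee_kU^2(x_k)+CEe_k+Cm^{-7/6}W(x).$$

With $k_0:=(n-n_0+1)^+$, summation yields

$$\sum_{k<k_0}Ee_kU^2(x_k)\le C_2\sum_{k<k_0}Ee_k+CW(x).$$

The constants $C_1$ and $C_2$ do not depend on $\sigma$, so we may fix $\sigma$ with $\sigma^2\ge2C_1C_2$. Summing (25) then gives $E\Psi_{k_0}\ge\Psi_0-CW(x)$.

Since $\bar\Lambda_m\ge\Lambda_{2s_m}$, formula (17) gives $\Psi_0\ge S_{2\sigma}(n,t)-CW(x)$. The function $\bar H_{n-k_0}$ is bounded uniformly in $n$, so the minimizing property of $\theta_{k_0}$ gives

$$\Psi_{k_0}\le\sum_{i<k_0}r_i-\rho^*(T_{k_0}-t)^++CU(x_{k_0}).$$

Fewer than $n_0$ transitions remain, and hence $E\Psi_{k_0}\le\widetilde J_{n,t}(\pi,x)+CW(x)$ by (15). This proves the lower bound with $\sigma_2=2\sigma$. By the first inequality of Lemma 5.2, the same policy achieves it for $J_{n,t}$.■

**Proof of Theorem 4.9.** Substituting $b_m=b+z_m$ in (8), we get

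$$\mathcal G_\sigma:=nR(b)-S_\sigma(n,bn)=\inf\Big\{\sum_{m=1}^nEL(z_m+s_mZ):\ \sum_{m=1}^nz_m=0\Big\}.$$

By Theorem 4.7, $\mathcal G_{\sigma_1}-CW(x)\le D_n\le\mathcal G_{\sigma_2}+CW(x)$.

Put $\Gamma_n^\sigma:=\sum_{m\le n}\gamma(\sigma/\sqrt m)$. The function $\gamma$ is nondecreasing, and $\gamma(s)\le\rho^*s$. If $j\ge(\sigma/\sigma')^2$ is an integer and $m\ge j$, then $\sigma/\sqrt m\le\sigma'/\sqrt{\lfloor m/j\rfloor}$. Hence

$$\Gamma_n^\sigma\le j\big(\rho^*\sigma+\Gamma_n^{\sigma'}\big). \tag{26}$$

For the lower bound, take $\sigma=\sigma_1$. Clearly $\mathcal G_\sigma\ge\Gamma_n^\sigma$, which is at least $c\Gamma_n-C$ by (26). Also, the average $\bar s$ of $s_1,\dots,s_n$ is at least $\sigma/\sqrt n$, so convexity gives

$$\mathcal G_\sigma\ge nEL(\bar sZ)\ge P(Z\ge1/\sigma)\,n\omega(n^{-1/2}).$$

Averaging these two estimates proves the left side of (12).

For the upper bound, take $\sigma=\sigma_2$ and let $\alpha:=\rho^*+2\max_{m\le n}m\omega(m^{-1/2})$. Then

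$$L(y)\le\alpha\,(y^2+1/n)\qquad\forall y\in\mathbb R. \tag{27}$$

For $|y|>1$ this follows from $L(y)\le\rho^*|y|$. For $0<|y|\le1$ it follows from $L(y)\le\omega(m^{-1/2})$ with $m=\min\{n,\lfloor y^{-2}\rfloor\}$.

For $m\le n/2$, choose $z_m^*$ with $EL(z_m^*+s_mZ)\le\gamma(s_m)+m^{-2}$. Let $u_m:=(n/m)^{1/4}$, and let $z_m$ be the point of $[-u_ms_m,u_ms_m]$ nearest to $z_m^*$. We claim that

$$EL(z_m+s_mZ)\le\gamma(s_m)+m^{-2}+4\alpha s_m^2u_m^{-2}. \tag{28}$$

There is nothing to prove if $z_m=z_m^*$. Suppose that $z_m^*>u_ms_m$; the other case is symmetric. Write $L(y)=L(y^+)+L(\min\{y,0\})$. The first term is nondecreasing in $y$, so its expectation at $z_m+s_mZ$ is at most $\gamma(s_m)+m^{-2}$. The second vanishes unless $Z<-u_m$. By (27) and $1/n\le s_m^2$, its expectation is at most

$$\alpha s_m^2E[Z^2+1;Z<-u_m]\le4\alpha s_m^2u_m^{-2}.$$

This proves (28).

We have $\sum_ms_m^2u_m^{-2}\le2\sigma^2$ and $\sum_{m\le n/2}|z_m|\le4\sigma\sqrt n$. Give all the $z_m$ with $m>n/2$ the common value that makes $\sum_mz_m=0$. This value is at most $8\sigma/\sqrt n$ in absolute value, so by (27) each of these indices contributes at most $C\alpha/n$. Thus $\mathcal G_\sigma\le\Gamma_n^\sigma+C(1+\alpha)$, and (26) gives the right side of (12).

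The remaining assertions follow from (12), since its right side is nondecreasing in $n$ and $D_m\ge-CW(x)$ for all $m$.■

**Proof of Corollary 4.10.** By (12), $\{D_n\}$ is bounded if and only if $\sup_mm\omega(m^{-1/2})$ and $\sum_m\gamma(m^{-1/2})$ are both finite. Since $\omega$ and $\gamma$ are nondecreasing, these conditions are equivalent to (13).■

**Verification of Example 4.11(c).** Let $s$ be small, and put $u:=\sqrt{2\log(1/\lambda(s))}$.

Take $z=-us$ in (11). Since $L(y)\le Cy^2$, positive arguments of $L$ contribute at most $Cs^2e^{-u^2/2}=Cs^2\lambda(s)$. Negative arguments contribute at most $Cs^2u^2\lambda(s)$. Indeed, $\lambda(y)\le C\lambda(s)$ for $y\le\sqrt s$, and arguments below $-\sqrt s$ contribute $O(s^3)$.

Conversely, if $z\ge-us/2$, then

$$EL(z+sZ)\ge s^2P(Z\ge1+u/2)\ge cs^2\lambda(s)^{1/2}\ge cs^2u^2\lambda(s).$$

If $z<-us/2$, then $EL(z+sZ)\ge\frac12L(-us/2)\ge cs^2u^2\lambda(s)$. Thus $\gamma(s)\asymp s^2u^2\lambda(s)$.■

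**Remark 5.6.** If $\rho^*\le0$, Lemma 5.2 still holds, but the terminal charge is now $\max_{\theta\in\{0,\rho^*\}}\theta(t-T_n)$. Using the policies $f_0$ and $f_{\rho^*}$ in one direction and (16) in the other, we get

$$\big|V(n,bn,x)-n\max\{\Lambda(0),\rho^*b\}\big|\le CW(x)+\sup_\pi E\Big(|M_n^0-M_n^{\rho^*}|-n|\Lambda(0)-\rho^*b|\Big)^+.$$

The fourth moment of $M_n^0-M_n^{\rho^*}$ is at most $Cn^2W(x)$. So the correction is bounded in $n$, except possibly when $\rho^*<0$ and $b=\Lambda(0)/\rho^*$.
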